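# PageRank Sweeps Meet the Separator Bound on Bounded-Degree Planar Graphs, but Not in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral partitioning finds a cut of conductance $O(n^{-1/2})$ in every planar graph of bounded degree, and a cut of conductance $O(n^{-1/d})$ in every subgraph of the lattice $\mathbb Z^d$. The method of Andersen, Chung and Lang gives the same bounds for a sweep over one personalized PageRank vector, with a loss of $\sqrt{\log n}$. We show that whether this loss can be removed depends on the dimension.

For each $d\ge3$ we construct induced subgraphs of $\mathbb Z^d$ of maximum degree three in which every sweep set, for every starting vertex and every teleportation constant, has conductance $\Omega(n^{-1/d}\sqrt{\log n/\log\log n})$. In contrast, if a graph of bounded degree excludes a fixed minor, and the teleportation constant is at most $1/(n\ln n)$, then some starting vertex gives conductance $O(n^{-1/2})$. If the graph is planar with maximum degree three, then 99% of the starting vertices do. All results concern exact PageRank vectors in connected graphs.

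## 1 Introduction

Planar graphs and finite element meshes are the classical inputs for graph partitioning. Spielman and Teng [15] proved that a sweep over an eigenvector finds conductance $O(n^{-1/2})$ in planar graphs of bounded degree, and $O(n^{-1/d})$ in well-shaped $d$-dimensional meshes. Grids show that these *separator bounds* cannot be improved. Biswal, Lee and Rao [4] extended the planar bound to graphs with an excluded minor.

Andersen, Chung and Lang [2] replaced the eigenvector by a personalized PageRank vector. Their version of the Cheeger inequality loses a factor of $\sqrt{\log n}$. Combined with the eigenvalue bounds, their method gives conductance $O(n^{-1/d}\sqrt{\log n})$ from a well-chosen starting vertex, with $d=2$ in the planar case (see Proposition 1).

A logarithmic loss remains in later analyses of PageRank. These include the work of Kwok, Lau and Lee [12], who also consider the limit of vanishing teleportation, and the recent faster algorithm of [8]. Evolving sets avoid the loss if the output is allowed to be larger [3], but they do not sweep a single PageRank vector.

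The closest negative results that we know have a different form. Zhu, Lattanzi and Mirrokni [16] show that their own bound, which involves the internal connectivity of a cluster, is tight for a particular starting vertex. Chan, Kwok and Lau [6] give graphs in which the *small* sweep sets have large conductance. Neither result decides whether PageRank attains the separator bounds when the starting vertex, the teleportation constant $\alpha$ and the size of the cut may all be chosen freely.

In this paper we answer that question.

- **In dimension $d\ge3$, nearly the whole loss is necessary.** We construct induced subgraphs of $\mathbb Z^d$ of maximum degree three in which every PageRank sweep is worse than the separator bound by a factor $\Omega(\sqrt{\log n/\log\log n})$. This holds for every $\alpha$ and every preference vector supported on at most $n^{1/5}$ vertices (Theorem 1).

- **With an excluded minor, there is no loss.** If $G$ has maximum degree $\Delta$ and no $K_h$ minor, and $\alpha\le1/(n\ln n)$, then some starting vertex gives conductance $O(\Delta^{3/2}h^6n^{-1/2})$ (Theorem 2).

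- **In planar graphs of maximum degree three, few starting vertices fail.** For the same range of $\alpha$, only $O(1/\phi^2)$ starting vertices fail to give conductance below $\phi$, however large the graph is (Theorem 3). This class contains the element adjacency graphs of planar triangular meshes. The proof rests on a quantitative obstruction to planarity: no five vertices can have nearly equal potentials at one another (Theorem 4).

Two gaps remain. For $d\ge3$ our upper and lower bounds differ by $\sqrt{\log\log n}$, and we prove the third result only for maximum degree three. Our subject is the quality of the cuts, and we make no claims about running time or approximate PageRank vectors.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices and $m$ edges. Its adjacency matrix is $A$ and its degree matrix is $D$. We write $\deg(x)$ for degrees and keep $d$ for the dimension. The indicator of a vertex is $\chi_v$, and the stationary distribution is $\psi(x)=\deg(x)/2m$.

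### 2.1 PageRank vectors and potentials

For $\alpha\in(0,1)$ and a probability distribution $s$, the vector $\mathrm{pr}(\alpha,s)$ is the solution of $p=\alpha s+(1-\alpha)pW$, where $W=\frac12(I+D^{-1}A)$. We abbreviate $\mathrm{pr}(\alpha,\chi_v)$ to $p_v$. Put

$$\kappa=\frac{2\alpha}{1-\alpha},\qquad \beta=\frac1{1+\kappa},\qquad Q=(1+\kappa)D-A,\qquad g=Q^{-1}.$$

Note that $\kappa\le3\alpha$ when $\alpha\le1/3$. The matrix $g$ is symmetric and positive definite, and its entries are positive. We call $g_v=g(v,\cdot)$ the *potential* of $v$. Rearranging the definition gives

$$p_v(x)=\kappa\deg(x)\,g_v(x),\qquad \mathrm{pr}(\alpha,s)=(1-\beta)\sum_{t\ge0}\beta^t s(D^{-1}A)^t.\tag1$$

For an edge $e=xy$, oriented arbitrarily, let $\nabla_eu=u(x)-u(y)$. Let $\mathcal E(u,u')=\sum_e\nabla_eu\,\nabla_eu'$ and $\mathcal E(u)=\mathcal E(u,u)$. Since $Qg_v=\chi_v$,

$$\mathcal E(u,g_v)=u(v)-\sum_xp_v(x)u(x).\tag2$$

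### 2.2 Conductance and sweeps

Let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, and let $\partial S$ be the set of edges leaving $S$. The conductance of $S$ is

$$\Phi(S)=\frac{|\partial S|}{\min(\mathrm{vol}(S),\,2m-\mathrm{vol}(S))}.$$

Order the vertices by decreasing $p(x)/\deg(x)$. The *sweep sets* of $p$ are the nonempty proper initial segments of this order, and $\Phi(p)$ is their least conductance. Our results hold for every way of breaking ties.

### 2.3 What a failed sweep implies

If no sweep set has small conductance, the potential is nearly constant on most of the graph. The following lemma is a form of the mixing result of [2] and the sharp drop argument of [1]. We prove it, and the proposition after it, in the Appendix.

**Lemma 1.** *If $\Phi(p_v)\ge\phi>0$, there is a number $\mu_v$ such that for all $t>0$,*

$$\mathrm{vol}\{x:|g_v(x)-\mu_v|\ge t\}\le\frac4{\phi^2t}.$$

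*Furthermore, $|p_v-\psi|_1\le24\kappa\ln n/\phi^2$.*

Let $\lambda$ be the least nonzero eigenvalue of $I-D^{-1}A$. A sweep over its eigenvector finds conductance at most $\sqrt{2\lambda}$. The corresponding bound for PageRank is our baseline.

**Proposition 1.** *For every $\alpha$, some vertex $v$ satisfies $\Phi(p_v)\le\sqrt{24(\kappa+\lambda)\ln n}$. If $G$ is a subgraph of $\mathbb Z^d$ with $d$ fixed, then $\lambda=O(n^{-2/d})$, so this bound is $O(n^{-1/d}\sqrt{\log n})$ for $\alpha\le n^{-2/d}/3$.*

## 3 A lower bound in three or more dimensions

In this section we show that Proposition 1 is nearly tight for lattice graphs. Implied constants may depend on $d$.

**Theorem 1.** *For each $d\ge3$ there are a constant $c>0$ and arbitrarily large connected induced subgraphs of $\mathbb Z^d$, of maximum degree three, in which*

$$\Phi(\mathrm{pr}(\alpha,s))\ge c\,n^{-1/d}\sqrt{\frac{\ln n}{\ln\ln n}}$$

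*for every $\alpha\in(0,1)$ and every distribution $s$ supported on at most $n^{1/5}$ vertices.*

The graph is an array of subdivided expanders. It has a good cut through the middle of the array. However, a walk that has gone far enough to reach a typical vertex of the expander has also forgotten its position in the array.

Let $X$ be a 3-regular graph on $M$ vertices in which every vertex set $Y$ has at least $c_0\min(|Y|,M-|Y|)$ boundary edges. Such graphs exist for an absolute constant $c_0>0$ and arbitrarily large $M$ [5]. Put

$$R=\lfloor\tfrac12\log_2M\rfloor,\qquad w=\left\lfloor\sqrt{R/(4\ln R)}\right\rfloor.$$

Given an integer $L\ge2$, we build $G$ as follows.

1. Orient each edge $xy$ of $X$, and replace it by a path $x,a_1,b_1,\dots,a_d,b_d,y$ with new inner vertices.
2. Take one copy of this graph, called a *sheet*, for each $z\in(\mathbb Z/w\mathb Z)^d$.
3. In every path, join $(a_i,z)$ to $(b_i,z+e_i)$ for all $i$ and $z$, where $e_i$ is the $i$th unit vector. Call the resulting connected 3-regular graph $B$.
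4. Replace each edge of $B$ by a path of length $L$.

The vertices $(x,z)$ with $x\in V(X)$ are the *hubs*. We first show that PageRank barely distinguishes the hubs $(x,z)$ and $(x,z')$.

**Lemma 2.** *Let $p=\mathrm{pr}(\alpha,s)$, where $s$ is supported on at most $M^{1/3}$ vertices. There are $\rho\in(0,1)$ and a positive function $u$ on $V(X)$ such that all but $o(M)$ vertices $x$ of $X$ satisfy*

$$u(x)=\frac\rho3\sum_{y\sim x}u(y),\qquad |p(x,z)-u(x)|\le\frac{1-\rho}{10}\,u(x)\quad\text{for all }z.\tag3$$

*The bound $o(M)$ is uniform in $\alpha$, $s$ and $L$.*

The proof appears in the Appendix. The first relation in (3) forces $u$ to vary within a sheet by more than $p$ varies between sheets. This is what defeats the sweep.

**Lemma 3.** *If $M$ is large and $p$ is as in Lemma 2, then $\Phi(p)=\Omega(1/L)$.*

*Proof.* Let $S$ be a sweep set, and let $S_z=\{x\in V(X):(x,z)\in S\}$. Suppose that $|S_z|\ge0.9M$ and $|S_{z'}|\le0.1M$ for two sheets $z,z'$. All hubs have degree three, so there is a $\theta>0$ with $p\ge\theta$ on the hubs in $S$ and $p\le\theta$ on the others.

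Put $\delta=(1-\rho)/10$. Each $x\in S_z\setminus S_{z'}$ that satisfies (3) has

$$(1-\delta)u(x)\le\theta\le(1+\delta)u(x).$$

The remaining vertices of $X$ number at most $0.2M+o(M)$. Together with their neighbors they number at most $0.8M+o(M)$. Hence there is a vertex $x$ such that (3) and the last display hold at $x$ and at all three of its neighbors. For this vertex,

$$\frac\theta{1+\delta}\le u(x)\le\frac{\rho\theta}{1-\delta}.$$

This gives $1-\rho\le2\delta$, a contradiction.

So, after replacing $S$ by its complement if necessary, we have $|S_z|\le0.9M$ for every $z$. In each sheet the edges of $X$ correspond to edge-disjoint paths of $G$. Therefore

$$|\partial S|\ge c_0\sum_z\min(|S_z|,M-|S_z|)\ge\frac{c_0}9\sum_z|S_z|.$$

Every vertex is within distance $(2d+1)L$ of a hub. Thus every vertex of $S$ is within that distance of a hub in $S$ or of an edge of $\partial S$. A ball of this radius has $O(L)$ vertices. It follows that

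$$\mathrm{vol}(S)=O(L)\Big(\sum_z|S_z|+|\partial S|\Big)=O(L)\,|\partial S|.\qquad\square$$

Because the edges of $B$ only join nearby sheets, the length $L$ needed to fit $G$ into the lattice depends only on the size of one sheet.

**Lemma 4.** *If $d\ge3$, there is an $L=\Theta(M^{1/(d-1)})$ for which $G$ is isomorphic to an induced subgraph of $\mathbb Z^d$.*

The proof, given in the Appendix, adapts the routing method of Kolmogorov and Barzdin [11] (see also [9]).

*Proof of Theorem 1.* Take $L$ from Lemma 4. Then $n=\Theta(w^dML)=\Theta((wL)^d)$, so $1/L=\Theta(w\,n^{-1/d})$. Also $M\le n\le M^{3/2+o(1)}$. Hence $w=\Theta(\sqrt{\ln n/\ln\ln n})$, and $n^{1/5}\le M^{1/3}$ for large $M$. Now apply Lemma 3. □

## 4 Graphs with an excluded minor

In this section we show that no such example exists in the plane, or in any class of bounded degree that excludes a minor.

**Theorem 2.** *Let $G$ have maximum degree $\Delta$ and no $K_h$ minor, and let $\alpha\le1/(n\ln n)$. Then some vertex $v$ satisfies*

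$$\Phi(p_v)\le C\Delta^{3/2}h^6n^{-1/2},$$

*where $C$ is an absolute constant.*

The dependence on $n$ is optimal, since every cut of a square grid has conductance $\Omega(n^{-1/2})$. The proof turns failed sweeps into random paths that seldom meet.

**Lemma 5.** *Let $G$ have maximum degree $\Delta$, and let $\alpha\le1/(n\ln n)$. Suppose that $\Phi(p_v)\ge\phi$ for every $v$, and that $K=\phi^2n\ge144$. Then for each pair $a,b$ there is a random path $P(a,b)$ from $a$ to $b$ with the following property. If $a,b,a',b'$ are independent uniform vertices, and the two paths are drawn independently, then*

$$\Pr[P(a,b)\text{ meets }P(a',b')]=O(\Delta K^{-1/3}).$$

The path $P(a,b)$ follows the current of $g_a-g_b$. Lemma 1 says that each row of $g$ is nearly constant. By symmetry so is each column, and hence $g_a-g_b$ is usually small at any fixed vertex. The details are in the Appendix.

The passage from paths to a minor is due to Biswal, Lee and Rao [4].

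*Proof of Theorem 2.* Let $\phi=\min_v\Phi(p_v)$. We suppose that $K=\phi^2n$ exceeds a large constant times $\Delta^3h^{12}$, and find a $K_h$ minor. We may assume $h\ge3$.

Choose independent uniform vertices $v_1,\dots,v_h$, and one more vertex $y_{ij}=y_{ji}$ for each pair $i\ne j$. Draw the paths $P_{ij}=P(v_i,y_{ij})$ for all ordered pairs. By Lemma 5 and a union bound over fewer than $h^4$ events, there is an outcome in which $P_{ij}$ and $P_{kl}$ are disjoint unless $k=i$ or $(k,l)=(j,i)$.

In this outcome $v_j\notin P_{ij}$, because $v_j$ lies on $P_{jl}$ for $l\notin\{i,j\}$. For each $i<j$, cut $P_{ji}$ just before it first reaches $P_{ij}$. The sets $\bigcup_jP_{ij}$, for $i=1,\dots,h$, are now connected, disjoint and pairwise adjacent. □

## 5 Good starting vertices in planar graphs

Theorem 2 provides one good starting vertex. In this section we bound the number of bad ones in planar graphs of maximum degree three, the degree of the examples in Theorem 1.

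**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G$ be planar with maximum degree at most three, let $\phi\in(0,1]$, and let $\alpha\le\phi^2/(14400\ln n)$. Then*

$$|\{v:\Phi(p_v)\ge\phi\}|\le\frac{C(1+\alpha n)}{\phi^2}.$$

In particular, if $\alpha\le1/(n\ln n)$, then the number of bad vertices is $O(1/\phi^2)$ for every $\phi$. Indeed, either the theorem applies or $n<14400/\phi^2$. So all but $\delta n$ starting vertices give conductance $O((\delta n)^{-1/2})$. A square patch of the hexagonal lattice shows that the bound $O(1/\phi^2)$ is tight.

If there are many bad vertices, Lemma 1 lets us select five whose potentials at one another are nearly equal. This deduction is given in the Appendix. The main step is to show that five such vertices cannot exist. For the rest of the section, put

$$\sigma=\frac1{1000(1+\kappa m)},\qquad \eta=\frac\sigma{256}.$$

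**Theorem 4.** *Let $G$ have maximum degree at most three. Suppose that there are distinct vertices $v_1,\dots,v_5$ and a number $\mu$ such that*

1. $|g(v_i,v_j)-\mu|\le\eta$ *for all $i\ne j$,*
2. $a_i:=g(v_i,v_i)-\mu\ge1/10$ *for all $i$,*
3. $|p_{v_i}-\psi|_1\le1/200$ *for all $i$.*

*Then $G$ is not planar.*

Some degree restriction is needed, since the leaves of $K_{1,5}$ satisfy all three conditions when $\alpha$ is small.

Theorem 4 is a relative of Colin de Verdière's bound on eigenvalue multiplicity in planar graphs [7]. We borrow the test functions used in nodal domain arguments, and our parity argument is in the spirit of Lovász and Schrijver [13]. Those arguments concern exact null vectors. Here we must tolerate an error $\eta$ that does not shrink as $G$ grows, as long as $\alpha n$ stays bounded.

Assume the hypotheses of Theorem 4. Call $c\in\mathbb R^5$ *admissible* if $\sum_lc_l=0$ and $|c|_1\le6$, and let $F_c=\sum_lc_lg_{v_l}$. Then

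$$F_c(v_l)=a_lc_l+\varepsilon_l,\qquad|\varepsilon_l|\le6\eta\le\sigma/2.\tag4$$

Thus $F_c(v_l)>2\sigma$ if $c_l\ge1$, and $F_c(v_l)<-2\sigma$ if $c_l\le-1$. Call an edge *low for $c$* if both of its ends satisfy $-\sigma<F_c\le2\sigma$.

**Lemma 6.** *If $c$ is admissible and $c_i,c_j\ge1$ with $i\ne j$, there is a random simple path $P^c_{ij}$ between $v_i$ and $v_j$, contained in $\{F_c>-\sigma\}$, such that*

$$\sum_{e\text{ low for }c}\Pr[e\in P^c_{ij}]^2\le72\sigma.$$

The proof is in the Appendix. For disjoint pairs $ij$ and $kl$, let $\mathcal C(ij;kl)$ be the set of admissible $c$ with $c_i,c_j\ge1$ and $c_k,c_l\le-1$. This set is nonempty and convex, and $\mathcal C(kl;ij)=-\mathcal C(ij;kl)$.

**Lemma 7.** *Let $c,c'\in\mathcal C(ij;kl)$ satisfy $\max_x|F_c(x)-F_{c'}(x)|\le\sigma$. Then independent copies of $P^{c'}_{ij}$ and $P^{-c}_{kl}$ are disjoint with probability at least $0.9$.*

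*Proof.* At a common vertex of the two paths we have $-\sigma<F_{c'}<2\sigma$ and $-\sigma<F_{-c}<2\sigma$. By (4), such a vertex is not an endpoint of either path. Its degree is at most three, so the paths share an edge.

Both ends of this edge are common vertices, so the edge is low for both $c'$ and $-c$. By Lemma 6 and the Cauchy–Schwarz inequality, the expected number of shared edges is at most $72\sigma<0.1$. □

*Proof of Theorem 4.* Suppose that $G$ is drawn in the plane without crossings. Join each pair $v_i,v_j$ by an auxiliary arc $\gamma_{ij}$, in general position with respect to $G$ and to the other arcs. Let $\mathrm{cr}(ij,kl)$ be the number of crossings of $\gamma_{ij}$ with $\gamma_{kl}$, modulo 2. Van Kampen's theorem [10] states that in any such drawing of $K_5$,

$$\sum\mathrm{cr}(ij,kl)\equiv1\pmod2,\tag5$$

where the sum is over the 15 unordered pairs of disjoint pairs.

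For a path $P$ between $v_i$ and $v_j$ that avoids $v_k$, let $\omega_k(P)$ be the parity of the winding number around $v_k$ of the closed curve formed by $P$ and $\gamma_{ij}$. Suppose that $P$ is disjoint from a path $P'$ between $v_k$ and $v_l$. Counting the crossings of $P'$ with $P\cup\gamma_{ij}$, and of $\gamma_{ij}$ with $P'\cup\gamma_{kl}$, gives

$$[\omega_k(P)+\omega_l(P)]+[\omega_i(P')+\omega_j(P')]\equiv\mathrm{cr}(ij,kl).\tag6$$

Take $c\in\mathcal C(ij;kl)$, and let $P=P^c_{ij}$ and $P'=P^{-c}_{kl}$ be independent. By (4) the two brackets are always defined. They are independent bits, and by Lemma 7 they satisfy (6) with probability at least $0.9$. So each bracket takes one value, its *usual value*, with probability at least $0.9$. The two usual values satisfy (6).

Now keep $P'$, and replace $P$ by $P^{c'}_{ij}$ with $c'$ close to $c$. Lemma 7 still applies, so the usual value of the first bracket does not change. This value is therefore locally constant on the convex set $\mathcal C(ij;kl)$, and hence constant. Call it $\tau(ij;kl)$. We have shown that

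$$\tau(ij;kl)+\tau(kl;ij)\equiv\mathrm{cr}(ij,kl).\tag7$$

Finally, fix $ij$, and let $k,l,r$ be the other three indices. The vector with $c_i=c_j=3/2$ and $c_k=c_l=c_r=-1$ lies in all three sets $\mathcal C(ij;\cdot)$. On the path $P^c_{ij}$, the bits $\omega_k+\omega_l$, $\omega_l+\omega_r$ and $\omega_r+\omega_k$ all take their usual values with probability at least $0.7$. These bits always sum to zero, so

$$\tau(ij;kl)+\tau(ij;lr)+\tau(ij;rk)\equiv0.$$

Summing over the ten pairs $ij$ and using (7) gives $\sum\mathrm{cr}(ij,kl)\equiv0$. This contradicts (5). □

## 6 Appendix

**Proof of Lemma 1.** Choose $\mu_v$ so that $\{g_v>\mu_v\}$ and $\{g_v<\mu_v\}$ both have volume at most $m$. Let $u$ be either $\min(t,(g_v-\mu_v)_+)$ or $\min(t,(\mu_v-g_v)_+)$. This is a monotone 1-Lipschitz function of $g_v$ with values in $[0,t]$. So (2) gives

$$\mathcal E(u)\le|\mathcal E(u,g_v)|\le t.$$

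For $\theta\ge0$, a nonempty set $\{u>\theta\}$ has volume at most $m$, and it is a sweep set or the complement of one. Integrating over levels and applying the Cauchy–Schwarz inequality,

$$\phi\sum_x\deg(x)u(x)^2\le\sum_e|\nabla_e(u^2)|\le\Big(2\,\mathcal E(u)\sum_x\deg(x)u(x)^2\Big)^{1/2}.$$

Hence $t^2\,\mathrm{vol}\{u=t\}\le2t/\phi^2$. Adding the two choices of $u$ proves the first claim.

The volume in that claim is at most $2m$, and it is zero for $t>4/\phi^2$. Integrating over $t$,

$$\sum_x\deg(x)|g_v(x)-\mu_v|\le\frac{4(1+\ln2m)}{\phi^2}\le\frac{12\ln n}{\phi^2}.$$

By (1), $p_v$ is within $12\kappa\ln n/\phi^2$ of a multiple of $\psi$ in the $\ell_1$ norm. Since $p_v$ and $\psi$ both sum to 1, the distance from $p_v$ to $\psi$ is at most twice this. □

**Proof of Proposition 1.** Let $(D-A)f=\lambda Df$ with $f\ne0$, and let $v$ maximize $|f|$. We have $\sum_x\psi(x)f(x)=0$ and $\sum_xp_v(x)f(x)=\frac{\kappa}{\kappa+\lambda}f(v)$. So $|p_v-\psi|_1\ge\kappa/(\kappa+\lambda)$, and Lemma 1 gives the first claim.

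For a subgraph of $\mathbb Z^d$, the energies of the $d$ coordinate functions sum to $m\le dn$. The squared distances of $n$ distinct lattice points from any point sum to $\Omega(n^{1+2/d})$. So some coordinate function, centered with respect to $\psi$, has Rayleigh quotient $O(n^{-2/d})$. □

**Proof of Lemma 2.** Consider the simple random walk on $G$ started from $s$. Its *shadow* is obtained by forgetting the sheet and identifying the two parallel paths between each $a_i$ and $b_i$. The shadow is a random walk on a subdivision of $X$ in which these doubled segments have weight two. Say that the shadow *moves* when it reaches a vertex of $X$ different from the last vertex of $X$ that it visited.

The weights along a subdivided edge of $X$ read the same in both directions. So each move goes to a uniform neighbor, independently of the time $T$ that it takes, and the law of $T$ is the same at every vertex. Put $\rho=\mathrm E[\beta^T]$. By the strong Markov property there are a constant $\nu>0$ and a distribution $q_0$ on $V(X)$ such that

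$$(1-\beta)\sum_t\beta^t\Pr[\text{at time }t\text{ the shadow is at }x\text{ and has moved }k\text{ times}]=\nu\rho^kq_k(x).$$

Here $q_k$ is the result of $k$ random walk steps on $X$ from $q_0$. The support of $q_0$ consists of the vertices of $X$ that can be visited first, so it has at most $2M^{1/3}$ elements. Define

$$\bar u(x)=\sum_k\rho^kq_k(x),\qquad u=\nu w^{-d}\bar u.$$

The first relation in (3) holds outside the support of $q_0$.

Given its starting vertex and its shadow, the walk is recovered by tossing a fair coin each time the shadow enters a doubled segment. A complete crossing of a segment of type $i$ changes $z_i$ by $0$ or $1$ in one direction, and by $0$ or $-1$ in the other. An excursion that returns to its entry point changes nothing.

Each move contains a complete crossing of every type. So when the walk is at a hub after $k$ moves, the coordinates $z_i$ are conditionally independent. Each is a shifted binomial variable with at least $k$ fair trials, reduced modulo $w$. By Fourier inversion, each residue has probability $(1+\delta)/w$, where

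$$|\delta|\le\sum_{j=1}^{w-1}|\cos(\pi j/w)|^k\le we^{-k/w^2}.$$

Put $\epsilon_k=(1+we^{-k/w^2})^d-1$. By (1), for every $z$,

$$|p(x,z)-u(x)|\le\nu w^{-d}\,\mathrm{err}(x),\qquad \mathrm{err}(x)=\sum_k\rho^kq_k(x)\epsilon_k.$$

Our choice of $w$ gives $e^{-R/w^2}\le R^{-4}$. Hence $\epsilon_R=O(R^{-7/2})$ and $\sum_{k\ge R}\epsilon_k=O(w^3R^{-4})=o(1)$.

Call $x$ *far* if its distance in $X$ from the support of $q_0$ is at least $R$. All but $O(M^{1/3}2^R)=o(M)$ vertices are far, and a far vertex has $q_k(x)=0$ for $k<R$. It remains to show that $\mathrm{err}(x)\le(1-\rho)\bar u(x)/10$ for all but $o(M)$ far vertices.

If $1-\rho\ge R^{-2}$, this holds at every far vertex when $M$ is large, because $\mathrm{err}(x)\le\epsilon_R\bar u(x)$.

Suppose instead that $1-\rho<R^{-2}$. By (1), $(1-\rho)\bar u$ is an average of PageRank vectors of $X$ whose parameter $\kappa$ equals $(1-\rho)/\rho$. Every cut of $X$ has conductance at least $c_0/3$. So Lemma 1 places $(1-\rho)\bar u$ within $O(R^{-2}\ln M)=o(1)$ of the uniform distribution. Thus $(1-\rho)\bar u(x)\ge1/(2M)$ with $o(M)$ exceptions. The sum of $\mathrm{err}(x)$ over the far vertices is at most $\sum_{k\ge R}\epsilon_k=o(1)$. So $\mathrm{err}(x)\le1/(20M)$ with $o(M)$ exceptions. □

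**Proof of Lemma 4.** We route the edges of $B$ with bounded overlap, then separate the routes, and then make their lengths equal.

*Routing.* A sheet of $B$ has $(3d+1)M$ vertices. Let $\ell$ be the least integer with $\ell^{d-1}\ge(3d+1)M$. Tile $\mathbb Z^d$ by cubical cells of side $J\ell$, where $J$ is a large even constant. By listing $\mathbb Z/w\mathbb Z$ in the order $0,1,-1,2,-2,\dots$, we assign the sheets to distinct cells so that adjacent sheets are at most two cells apart. Place the vertices of each sheet at distinct points of $\{0,\dots,\ell-1\}^{d-1}\times\{0\}$, measured from the corner of its cell.

Route the edges one at a time. For an edge $ab$, choose a point $y$ in the upper half (in coordinate $d$) of the cell of $a$. Join each of $a$ and $b$ to $y$ by correcting the coordinates in the order $d,d-1,\dots,1$. The route has length between $\ell$ and $O(J\ell)$. It can only meet routes of *nearby* edges, meaning those with ends at most ten cells away.

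For $i<d$, the segment in direction $i$ on the way from $a$ lies on the line determined by $a_1,\dots,a_{i-1},y_{i+1},\dots,y_d$. Only $O(\ell^{d-i})$ ends of nearby edges agree with $a$ in the first $i-1$ coordinates, with a constant independent of $J$. There are $(J\ell)^{d-i}/2$ choices for $(y_{i+1},\dots,y_d)$. So only an $O(1/J)$ fraction of the choices of $y$ put this segment on a line already used by a nearby edge. The same holds for $b$.

For large $J$ we can therefore avoid all such coincidences. A segment in direction $d$ lies on the line through an end of its edge, and such a line contains at most one vertex of $B$ per cell. Consequently each lattice point is visited $O(1)$ times in total.

*Separating.* Replace each lattice point by the unit cube around it. Fix a bounded set of rational points, called gates, in the interior of each facet, the same up to translation on parallel facets. Give different gates to different passages through a facet. Inside each cube we must then join $O(1)$ pairs of gates, and possibly join three further gates to a vertex of $B$.

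Draw a short stub from each gate, and a small axis-parallel tripod for the vertex. Then make the connections one at a time, by disjoint axis-parallel polygonal arcs with rational corners. This is possible because, for $d\ge3$, an open cube remains connected when finitely many segments are removed.

Only finitely many patterns occur, and we fix one drawing for each. Scaling by a common denominator gives a subdivision of $B$ inside $\mathbb Z^d$. Its paths have lengths between $\ell$ and $C_1\ell$, for an integer constant $C_1$.

*Equalizing.* Scale by $q=32C_1$, so that each unit edge becomes a segment of length $q$. The cubes of side $q/4$ around the midpoints of these segments are disjoint, and each meets only its own segment. Inside one such cube, rectangular detours can add any even length up to $q^2/32=C_1q$. So every path can be lengthened to exactly $C_1q\ell$. A last scaling by 2 makes the subgraph induced, with $L=2C_1q\ell$. □

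**Proof of Lemma 5.** For $a=b$ use the trivial path. Otherwise let $F=g_a-g_b$. The flow $\nabla F$ is acyclic, and its divergence is $\chi_a-\chi_b-(p_a-p_b)$. By Lemma 1, $|p_a-p_b|_1\le144/K\le1$, so the positive part of $p_a-p_b$ has mass at most $1/2$. In a path decomposition of the flow, the paths from $a$ to $b$ therefore have total weight at least $1/2$.

Let $P=P(a,b)$ be one of these paths, chosen in proportion to its weight. Then $F$ decreases along $P$, and

$$\Pr[e\in P\mid a,b]\le2|\nabla_eF|.\tag8$$

Let $F^t=\max(-t,\min(F,t))$. By (1) and (2),

$$\mathcal E(F^t)\le\mathcal E(F^t,F)=F^t(a)-F^t(b)-\kappa\sum_x\deg(x)F(x)F^t(x)\le2t.\tag9$$

Since $g$ is symmetric, $F(x)=g_x(a)-g_x(b)$. Lemma 1, applied with starting vertex $x$, shows that for every fixed $x$ and uniform $a,b$,

$$\Pr[|F(x)|\ge t]\le\frac{16}{Kt}.\tag{10}$$

Let $(F',P')$ be an independent copy of $(F,P)$, and put $t=K^{-1/3}$. One of the paths is trivial with probability at most $2/n\le2/K$, so we consider only nontrivial paths. Write $N[x]$ for $x$ together with its neighbors.

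First count the common vertices $x$ such that $|F|\le t$ and $|F'|\le t$ throughout $N[x]$. By (8), (9) and the Cauchy–Schwarz inequality, their expected number is at most

$$4\,\mathrm E\sum_x\Big(\sum_{e\ni x}|\nabla_eF^t|\Big)\Big(\sum_{e\ni x}|\nabla_e(F')^t|\Big)\le16\Delta t.$$

At any other common vertex $x$, the largest value of $|F|$ or $|F'|$ on $N[x]$ lies in $[T,2T]$ for some $T\in\{t,2t,4t,\dots\}$. So, up to exchanging the two paths, the following event $\mathcal A_T$ occurs: some $x\in P$ has $|F(x)|\le2T$ and $\max_{N[x]}|F'|\ge T$.

To bound its probability, put

$$\zeta(y)=\min\big(1,(2|F'(y)|/T-1)_+\big),\qquad \xi(x)=\max_{y\in N[x]}\zeta(y).$$

By (9), $\mathcal E(\zeta)\le8/T$. For each edge $e$, we have $|\nabla_e\xi|\le|\nabla_{e'}\zeta|$ for some edge $e'$ that shares an end with $e$. Hence $\mathcal E(\xi)\le16\Delta/T$. By (10), for any fixed edge, the probability that $\xi$ is nonzero at one of its ends is at most $64\Delta/(KT)$.

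Let $x_0$ minimize $|F|$ on $P$. If $\mathcal A_T$ occurs at $x$, then $\xi(x)=1$. Since $F$ is monotone on $P$, we also have $|F|\le2T$ on the part of $P$ between $x_0$ and $x$. The function $\xi$ is independent of $(F,P)$, so (8) gives

$$\begin{aligned}\Pr[\mathcal A_T]&\le\mathrm E\,\xi(x_0)+2\,\mathrm E\sum_e|\nabla_eF^{2T}|\,|\nabla_e\xi|\\&\le\frac{64\Delta}{KT}+2\Big(\mathrm E\sum_e(\nabla_eF^{2T})^2\,\mathbf 1[\nabla_e\xi\ne0]\Big)^{1/2}\Big(\frac{16\Delta}T\Big)^{1/2}\\&\le\frac{64\Delta}{KT}+\frac{128\Delta}{\sqrt{KT}}.\end{aligned}$$

The last line uses independence and (9). The sum of these bounds over $T$ is $O(\Delta/\sqrt{Kt})=O(\Delta K^{-1/3})$, which proves the lemma. □

**Proof of Lemma 6.** Let $U=\{F_c>-\sigma\}$. In the graph induced on $U$, contract every edge that is not low. If this identifies $v_i$ with $v_j$, use a path with no low edges. Otherwise we claim that the effective conductance between them is at least $1/(72\sigma)$.

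The claim implies the lemma. The unit current from $v_i$ to $v_j$ then has energy at most $72\sigma$. It is acyclic, so it is the average of a random simple path, which uses each edge with probability equal to the current on it [14, Chapters 2 and 3]. Complete this path inside the contracted sets, using edges that are not low.

By Dirichlet's principle, it suffices to consider a function $\varphi:U\to[0,1]$ with $\varphi(v_i)=0$ and $\varphi(v_j)=1$ that changes only across low edges, and to prove

$$\Gamma:=\sum_{e\text{ low}}(\nabla_e\varphi)^2\ge\frac1{72\sigma}.$$

Put $f=(F_c+\sigma)_+$ and $b_l=f(v_l)/a_l$. If $v_l\notin U$ then $b_l=0$. If $v_l\in U$, then (4) gives

$$a_l(b_l-c_l)=\sigma+\varepsilon_l\in[\sigma/2,\,3\sigma/2].\tag{11}$$

Thus $b_i,b_j\ge1$ and $\sum_lb_l\le3+75\sigma\le4$.

Write $\varphi_l=\varphi(v_l)$. Subtract a constant from $\varphi$ so that $\sum_lb_l\varphi_l=0$, and then set $\varphi=0$ outside $U$. We still have $|\varphi|\le1$ and $\varphi_j-\varphi_i=1$. Let $u=f\varphi$. We bound $u^{\mathsf T}Qu$ in two ways.

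For the lower bound, let $y=\sum_lb_l\varphi_l\chi_{v_l}$. Its entries sum to zero and $|y|_1\le4$. So conditions 1 and 2 give $y^{\mathsf T}gy\le\sum_la_lb_l^2\varphi_l^2+16\eta$. Since $Q$ is positive definite,

$$u^{\mathsf T}Qu\ge2y^{\mathsf T}u-y^{\mathsf T}gy\ge\sum_la_lb_l^2\varphi_l^2-16\eta.\tag{12}$$

For the upper bound, expand the quadratic form as

$$u^{\mathsf T}Qu=\sum_{xx'\in E}f(x)f(x')(\varphi(x)-\varphi(x'))^2+\sum_x\varphi(x)^2f(x)\,(Qf)(x).$$

Only low edges contribute to the first sum, and $f\le3\sigma$ at their ends. We have $f\ge F_c+\sigma$ everywhere, with equality on $U$. So for $x\in U$,

$$(Qf)(x)\le(Q(F_c+\sigma))(x)=\sum_lc_l\chi_{v_l}(x)+\sigma\kappa\deg(x).$$

By (1) and condition 3,

$$\kappa\sum_x\deg(x)f(x)\le\Big|\sum_lc_l(p_{v_l}-\psi)\Big|_1+2\sigma\kappa m\le\frac6{200}+\frac2{1000}<\frac1{16}.$$

Together these give

$$u^{\mathsf T}Qu\le9\sigma^2\Gamma+\sum_la_lb_lc_l\varphi_l^2+\frac\sigma{16}.\tag{13}$$

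Now compare (12) with (13), using (11) and $16\eta=\sigma/16$:

$$9\sigma^2\Gamma\ge\sum_lb_l\varphi_l^2\,a_l(b_l-c_l)-\frac\sigma8\ge\frac\sigma2(\varphi_i^2+\varphi_j^2)-\frac\sigma8\ge\frac\sigma8.\qquad\square$$

**Proof of Theorem 3.** Let $Y=\{v:\Phi(p_v)\ge\phi\}$, and put

$$k=\frac{12}{\phi^2\eta}=O\Big(\frac{1+\alpha n}{\phi^2}\Big).$$

By Lemma 1, for each $v\in Y$ at most $k$ vertices $x$ have $|g_v(x)-\mu_v|\ge\eta/3$. Join $v$ to each such $x$ in $Y\setminus\{v\}$. The resulting graph on $Y$ has average degree at most $2k$.

Suppose that $|Y|\ge6(2k+1)$. By Turán's theorem there is an independent set $v_1,\dots,v_6$. For $i\ne j$, the number $g(v_i,v_j)$ is within $\eta/3$ of both $\mu_{v_i}$ and $\mu_{v_j}$. So condition 1 of Theorem 4 holds for these six vertices with $\mu=\mu_{v_1}$. Condition 3 follows from Lemma 1, because $24\kappa\ln n/\phi^2\le72/14400=1/200$.

For condition 2, let $y=\chi_{v_i}-\chi_{v_j}$ with $i\ne j$. The Cauchy–Schwarz inequality gives

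$$1=(y^{\mathsf T}\chi_{v_i})^2\le(y^{\mathsf T}gy)\,Q(v_i,v_i)\le4(a_i+a_j+2\eta).$$

So $a_i+a_j>1/5$, and at most one of the six vertices has $a_i<1/10$. Five of them therefore satisfy all the hypotheses of Theorem 4, which contradicts planarity. Hence $|Y|<6(2k+1)$. □
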